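# Unit Prices for Ancillary Services in V2G Networks with Battery Constraints: Approximate Optimality and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**—In a single time slot, the best contract that an aggregator can offer to electric vehicles (EVs) with regularly distributed preferences is a unit price. We study what remains of this fact when a battery couples the slots. In our model the EV privately knows its independent preferences for $T$ slots, each slot has a fixed direction of power flow, and each battery margin is either zero or at least one slot of energy. Suppose that the preference distributions have monotone hazard rates and are translates of at most $k$ distributions, and that the battery has a margin in both directions before departure. We prove that a fee and one unit price per slot then earn an $\Omega(1/k)$ fraction of the full-information profit, whatever the horizon, capacity and grid prices. The order $1/k$ is tight, even against the optimal contract. The hazard rate condition is also sharp. For every $\alpha<1$, two slots with i.i.d. $\alpha$-strongly regular preferences and a departure target can make every such tariff, and every menu of bounded size, earn an arbitrarily small fraction of the optimal profit. If instead the battery has a margin in both directions at all times, including departure, tariffs earn a constant fraction of the optimal profit for all independent continuous preferences with finite means.

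## I. INTRODUCTION

A vehicle-to-grid (V2G) aggregator sells flexibility that belongs to the owners of electric vehicles (EVs), and it does not know what that flexibility costs them. Gao, Chen, Wang and Liu [1] treated this as a problem of contract design. They described an EV in each time slot by a private willingness to pay (WTP), drawn independently from a regular distribution. They showed that the optimal contract for a slot amounts to announcing one unit price.

The motivation in [1] is that EVs have battery limits and target levels. However, the model treats each slot separately, and the battery never appears as a constraint. A real EV that sells energy in one slot may have to buy it back in another before it leaves. Charging and discharging are then complements, while two slots of the same direction are substitutes. The contract problem becomes multidimensional. Part of a feasible schedule may also be infeasible on its own, so the standard guarantees for simple multi-item mechanisms do not apply.

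In this paper, we determine how much is lost by keeping unit prices in this setting. We allow a participation fee and call the resulting contract a two-part tariff. Throughout, the WTP parameters are independent, continuous and integrable, and the EV knows them when it plugs in. Each slot has a fixed direction, and each battery margin is zero or at least one slot of energy. We say that the battery has *headroom* if both margins are positive at all times before departure.

Our first result concerns distributions with a monotone hazard rate (MHR). If the battery has headroom and the distributions are translates of at most $k$ distributions, a two-part tariff earns an $\Omega(1/k)$ fraction of the profit available with full information (Theorem 1). For i.i.d. MHR preferences, or MHR preferences with an arbitrary time-varying mean, this fraction is an absolute constant. Without headroom or any restriction on $k$, the fraction under MHR is $\Omega(1/T)$. Both orders are tight (Theorem 3).

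Our second result shows that regularity, the assumption of [1], gives no guarantee. Take one charging slot and one discharging slot, and require only that the EV leave with at least its initial energy. There are i.i.d. regular preferences for which every tariff, and every menu with a given number of items, earns an arbitrarily small fraction of the optimal profit (Theorem 4). The distribution can be $\alpha$-strongly regular for any $\alpha<1$, where $\alpha=0$ is regularity and $\alpha=1$ is MHR. On this scale, the worst-case loss therefore passes from unbounded to constant exactly at MHR.

The departure constraint is responsible for both lower bounds. With headroom and positive margins at departure, tariffs earn a constant fraction of the optimal profit without any hazard rate or shape condition (Theorem 2). All of these are worst-case statements. Our constants are large and not optimized, and the hard instances trade with small probability.

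Section II reviews earlier work, and Section III sets up the model. Section IV constructs the tariffs, Section V proves the lower bounds, and Section VI concludes.

## II. RELATED WORK

The single-slot result of [1] builds on Myerson's analysis of regular distributions [2]. Menus for V2G have recently been compared with tariffs by simulation [3]. We ask for guarantees that hold over whole classes of instances.

For a buyer with independent values, simple mechanisms are approximately optimal when the buyer is unit-demand [4], [5], additive [6]–[8] or subadditive [9]. This theory includes two-part tariffs [10], a duality framework [11] and production costs [12]. It assumes that any part of a feasible bundle is feasible. For complements, the guarantee in [13] deteriorates with the number of complementary relations per item. In a battery with headroom, every charging slot can complement every discharging slot.

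We borrow the division into a concentrated core and a rare tail from [7]–[9], and the proof of Theorem 2 adapts the argument of [11]. The new difficulty in Theorem 1 is that a trade in the tail may need two unusual values at once. There are then quadratically many possible trades and only linearly many prices. Letting one of the two sides carry the price is in the spirit of the bilateral trade bound of Deng *et al.* [14]. Their offers depend on a realized value, whereas our prices are fixed in advance. Lemma 1 below is a form of the familiar $1/e$ bound for MHR distributions [15].

Unbounded gaps between optimal mechanisms and menus of bounded size are known for correlated values [16], [17]. For an additive buyer with independent values, menus whose size depends only on the number of items and the accuracy are nearly optimal [18]. Lahr *et al.* [19] show that exact optimality generically requires infinite menus of two-part tariffs, which is a different question from approximation. To our knowledge, Theorem 4 is the first unbounded gap of this kind for two i.i.d. regular values. Its contract screens by withholding part of a service, as with damaged goods [20].

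## III. SYSTEM MODEL AND PROBLEM FORMULATION

### A. V2G System Model

An EV is connected during slots $1,\dots,T$. As in [1], the service request fixes the direction of each slot. Let $I$ be the set of discharging slots and $J$ the set of charging slots. We normalize the maximum rate to one. A schedule $r$ has $r_t\in[-1,0]$ for $t\in I$ and $r_t\in[0,1]$ for $t\in J$. It is feasible if

$$-L_t\le s_t(r)\triangleq r_1+\dots+r_t\le U_t,\qquad t=1,\dots,T. \tag{1}$$

Denote the feasible set by $K$. We assume that each margin $L_t,U_t$ lies in $\{0\}\cup[1,\infty)$. The battery has *headroom* if $L_t,U_t\ge1$ for all $t<T$. The choice $L_T=0$ is a departure target: the EV must leave with at least the energy it brought.

The WTP parameters $\theta_1,\dots,\theta_T$ are independent, with continuous distribution functions $F_t$ and finite means. The EV knows their values, and the aggregator knows only their distributions. Let $C\ge0$ be the unit cost of discharging. Summing the utility of [1] over the slots, an EV that pays $p$ obtains

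$$u_\theta(r,p)=\sum_{t\in J}\theta_tr_t+\sum_{t\in I}(C+\theta_t)r_t-p. \tag{2}$$

The aggregator settles energy with the grid at known prices $c_t\in\mathbb R$, so its profit is $\pi=p-c\cdot r$. Corollary 1 will replace these prices by a delivery constraint. Define the net values

$$w_t=\theta_t-c_t\quad(t\in J),\qquad w_t=c_t-\theta_t-C\quad(t\in I).$$

The utility is then $v(r)-\pi$, where $v(r)=\sum_tw_t|r_t|$. We write $S_t(z)=\Pr(w_t>z)$.

### B. Contract-Theoretic Formulation

A contract is a compact set of items $(r,\pi)\in K\times\mathbb R$ that contains $(0,0)$. The EV selects an item of maximum utility, with ties resolved in the aggregator's favor. Incentive compatibility and individual rationality are thus built in. Let $\mathrm{OPT}$ be the supremum of the expected profit over all contracts.

**Definition 1** (Two-Part Tariff). *A two-part tariff consists of $(0,0)$ and the items $(r,\,m_0+\sum_tm_t|r_t|)$ for $r\in K$. The fee $m_0$ and the markups $m_t$ are real numbers.*

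Let $\mathrm{TAR}$ be the supremum of the expected profit over two-part tariffs. With full information, the aggregator would collect $W=\max_{r\in K}v(r)$. Setting $\mathrm{FB}=\mathbb E[W]$, we have

$$\mathrm{TAR}\le\mathrm{OPT}\le\mathrm{FB}.$$

**Definition 2** (MHR and Shapes). *An instance is MHR if $1-F_t$ is log-concave for $t\in J$ and $F_t$ is log-concave for $t\in I$. Equivalently, every $S_t$ is log-concave. An instance has at most $k$ shapes if every $F_t$ is a translate of one of $k$ fixed distributions.*

Any instance with log-concave densities is MHR. Neither property depends on $c$.

## IV. TARIFF DESIGN

We first show that a fee collects the surplus, up to a constant factor, apart from the upper tail of the best single trade. We then collect this tail with markups.

We use two standard facts.

- The Efron–Stein inequality [21]: if $G$ is a square-integrable function of independent variables and $G_t$ does not depend on the $t$-th variable, then $\operatorname{Var}G\le\sum_t\mathbb E[(G-G_t)^2]$.
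- Prékopa's theorem [22]: integrating a log-concave function over some of its variables gives a log-concave function.

An *elementary trade* is a feasible schedule that runs at full rate either in one slot, or in one charging and one discharging slot, and is otherwise idle. Let $Z$ be the maximum of zero and the values of all elementary trades. Define

$$\tau=\min\{z\ge0:\Pr(Z>z)\le1/4\},\qquad \mathrm{FEE}=\max_{m_0\ge0}m_0\Pr(W\ge m_0).$$

The profit $\mathrm{FEE}$ is earned by a tariff with no markups.

**Proposition 1.** *In every instance,*

$$\mathrm{FB}\le128\,\mathrm{FEE}+\tfrac{16}{3}\,\mathbb E[(Z-\tau)^+]. \tag{3}$$

*Proof:* Call a set of elementary trades on disjoint slots a *packing* if each of its subsets sums to a feasible schedule.

Every integer schedule $r\in K$ is the sum of a packing. To see this, pair each step that raises $|s_t(r)|$ from $h$ to $h+1$ with the first later step that returns it to $h$, if there is one. At time $t$, the trades that have been opened but not closed all have the sign of $s_t(r)$, and their number is $|s_t(r)|$. Any subset of the trades therefore has its level between $0$ and $s_t(r)$, and is feasible.

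Let $K'$ be obtained from $K$ by rounding the margins down to integers. Then $K'\subseteq K\subseteq2K'$. The vertices of $K'$ are integer because its constraints form an interval matrix. Hence

$$W\le2\max_{\mathcal P}\sum_{\chi\in\mathcal P}v(\chi), \tag{4}$$

where $\mathcal P$ ranges over packings. Define the core

$$G=\max_{\mathcal P}\sum_{\chi\in\mathcal P}\min\{v(\chi),\tau\}\le W,$$

and let $\nu(z)$ be the largest number of elementary trades on disjoint slots that each have value above $z$. By (4),

$$W\le2G+2\int_\tau^\infty\nu(z)\,dz. \tag{5}$$

Let $G_t$ be the core computed without slot $t$, and fix a packing that attains $G$. Its terms are nonnegative. The difference $G-G_t$ is nonnegative. It is at most the term containing $t$, and is zero if no term contains $t$. Each trade has at most two slots, so $\sum_t(G-G_t)^2\le2\tau G$. It follows that $\operatorname{Var}G\le2\tau\,\mathbb E[G]$.

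If $\tau=0$, then $G=0$. Otherwise $\Pr(Z\ge\tau)\ge1/4$, and $W\ge Z$ gives $\tau\le4\,\mathrm{FEE}$. When $\mathbb E[G]\ge16\tau$, Chebyshev's inequality gives $\Pr(G\ge\mathbb E[G]/2)\ge1/2$, so that $\mathbb E[G]\le4\,\mathrm{FEE}$. In all cases,

$$\mathbb E[G]\le64\,\mathrm{FEE}. \tag{6}$$

The same deletion argument gives $\operatorname{Var}\nu(z)\le2\,\mathbb E[\nu(z)]$. For $z\ge\tau$, the Cauchy–Schwarz inequality yields

$$\frac14\ge\Pr(Z>z)=\Pr(\nu(z)\ge1)\ge\frac{\mathbb E[\nu(z)]}{\mathbb E[\nu(z)]+2}.$$

Thus $\mathbb E[\nu(z)]\le\frac83\Pr(Z>z)$. Substituting this and (6) into (5) proves (3). ∎

To treat all elementary trades alike, we add a dummy discharging slot and a dummy charging slot, both of net value zero. A trade with one slot is regarded as a pair containing the dummy of the opposite direction. Let $\mathcal N(t)$ be the set of slots that form an elementary trade with $t$. The two dummies are not neighbors of each other, and they do not belong to $I$ or $J$.

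**Proposition 2.** *Let $i\in I$ and $j\in\mathcal N(i)$. Suppose that $w_i+w_j>0$ and that $w_i>w_{i'}$ for all $i'\in\mathcal N(j)\setminus\{i\}$. Then every maximizer of $v$ on $K$ runs slot $i$ at full rate. The same holds with $I$ and $J$ exchanged.*

*Proof:* Let $\chi$ be the trade $\{i,j\}$, and suppose that a maximizer $r$ has $r_i>-1$. Put $\sigma_t=s_t(\chi)-s_t(r)$ and $\sigma_0=0$. Since $\sigma_i<\sigma_{i-1}$, one of the following cases occurs.

1. $\sigma_i<0$. Let $t'$ be the first slot after $i$ with $\sigma_{t'}\ge0$. If there is none, let $t'$ be the dummy discharging slot, placed at time $T+1$.
2. $\sigma_{i-1}>0$. Let $t'$ be the last slot before $i$ with $\sigma_{t'-1}\le0$.

If $t'$ is a real slot, then $\chi_{t'}>r_{t'}$, so either $t'=j$ or $t'\in I\setminus\{i\}$. Decrease $r_i$ by a small $\epsilon>0$, and increase $r_{t'}$ by $\epsilon$ if $t'$ is real. Every rate and battery level that changes moves toward its value under $\chi$. The new schedule is therefore feasible.

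If $t'=j$, or if $t'$ and $j$ are both dummies, the value rises by $\epsilon(w_i+w_j)>0$, a contradiction. Otherwise it changes by $\epsilon(w_i-w_{t'})$, and it suffices to show that $t'\in\mathcal N(j)$.

Move the discharge of $\chi$ from $i$ to $t'$. In the first case, this raises the levels on $[i,t')$ to $0$ or $1$. A new level of $1$ occurs only where $0=s_t(\chi)<s_t(r)\le U_t$, and there $U_t\ge1$. In the second case, it lowers the levels on $[t',i)$ to $0$ or $-1$. A new level of $-1$ occurs only where $s_t(r)<0$, and there $L_t\ge1$. So the trade $\{t',j\}$ is feasible.

The statement for charging slots follows by replacing $r$ with $-r$. ∎

From now on, sums over slots run over the real slots with $\mathcal N(t)\ne\emptyset$. For each of them, define

$$Y_t=\min_{t'\in\mathcal N(t)}\max\Big\{\tau-w_{t'},\ \max_{t''\in\mathcal N(t')\setminus\{t\}}w_{t''}\Big\},$$

$$\rho_t=\max_{m\ge0}\ m\Pr(w_t-m>Y_t), \tag{7}$$

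where an empty maximum is $-\infty$. The threshold $Y_t$ is independent of $w_t$. Denote its distribution function by $\Phi_t$.

Suppose that we charge no fee and mark up only the discharging slots, using the maximizers $m_i$ in (7). Markups only lower the values of competing slots, and $\tau\ge0$. Proposition 2, applied to the values net of markups, shows that slot $i$ runs at full rate whenever $w_i-m_i>Y_i$. This tariff earns at least $\sum_{i\in I}\rho_i$. The same holds for the charging slots, so

$$\mathrm{TAR}\ge\mathrm{MARK}\triangleq\max\Big\{\sum_{i\in I}\rho_i,\ \sum_{j\in J}\rho_j\Big\}. \tag{8}$$

Algorithm 1 summarizes the construction.

---

**Algorithm 1: Choosing the Tariff**

1. Form the tariff with no markups and the fee that attains $\mathrm{FEE}$.
2. Form the tariff with no fee and the markups (7) on discharging slots only.
3. Form the corresponding tariff for charging slots.
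4. Announce the one with the largest expected profit.

---

The distribution of $Y_t$ can be very irregular. The next lemma shows that one markup collects the surplus under any log-concave function that lies below $\Phi_t$.

**Lemma 1.** *If $S_t$ and $\varphi$ are log-concave and $0\le\varphi\le\Phi_t$, then $\int S_t\varphi\le e\rho_t$.*

*Proof:* The function $z\mapsto\sup_{z'\le z}\varphi(z')$ is log-concave and lies between $\varphi$ and $\Phi_t$. We may therefore assume that $\varphi$ is nondecreasing. Put

$$Q(m)=\mathbb E[\varphi(w_t-m)],\qquad A(m)=\int_m^\infty Q=\int S_t(z+m)\varphi(z)\,dz.$$

Since $w_t$ has no atoms, $Q$ is continuous and $Q(m)\le\Pr(w_t-m>Y_t)$. The function $A$ is finite because the net values are integrable. It is log-concave by Prékopa's theorem and tends to zero, so it decays at least exponentially.

Assume $A(0)>0$, and let $m>0$ maximize $mA(m)$. Then $A(m)=mQ(m)\le\rho_t$. Concavity gives

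$$\ln A(0)\le\ln A(m)+\frac{mQ(m)}{A(m)}=\ln A(m)+1,$$

which is the claim. ∎

The key step is a decomposition of sums of translates. It cuts such a sum into nearly log-concave pieces, and each summand is needed for at most two pieces.

**Lemma 2.** *Let $g_1,\dots,g_n$ be translates of one log-concave function, and let $g=\sum_lg_l$ be positive on an interval $\Omega$. There is a finite partition of $\Omega$ into intervals $P$, with index sets $B_P$ and log-concave functions $\psi_P$, such that:*

1. *each index belongs to at most two of the sets $B_P$;*
2. *$\sum_{l\in B_P}g_l\ge g/2$ on $P$;*
3. *$g/4\le\psi_P\le g$ on $P$.*

*Proof:* See Appendix A. ∎

**Theorem 1.** *Consider an MHR instance.*

*(a) If it has headroom and at most $k$ shapes, then*

$$\mathrm{FB}\le128\,\mathrm{FEE}+2000\,k\,\mathrm{MARK}\le2128\,k\,\mathrm{TAR}.$$

*(b) Without these two conditions, $\mathrm{FB}\le128\,\mathrm{FEE}+116\,T\,\mathrm{MARK}$.*

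*Proof:* Let $\mu_t$ be the smallest median of $\max_{t'\in\mathcal N(t)}w_{t'}$. We first bound $\Phi_i$ from below for $i\in I$.

With probability at least $1/2-1/4$, some $j\in\mathcal N(i)$ has $w_j\ge\mu_i$ and also $Z\le\tau$. Every neighbor of this $j$ then has value at most $\tau-w_j$, so $Y_i\le\tau-\mu_i$. Thus

$$\Phi_i(z)\ge\tfrac14,\qquad z\ge\tau-\mu_i. \tag{9}$$

Next let $z\le\tau-\mu_i$. For each $j\in\mathcal N(i)\cap J$ with $\mu_j\le z$, consider the event that:

- $w_j>\tau-z$;
- every other neighbor of $i$ has value at most $\tau-z$;
- every neighbor of $j$ other than $i$ has value at most $z$.

These three conditions are independent, and the last two each have probability at least $1/2$. The events for different $j$ are disjoint, and each implies $Y_i\le z$. Hence

$$\Phi_i(z)\ge\frac14\sum_{j\in\mathcal N(i)\cap J:\ \mu_j\le z}S_j(\tau-z),\qquad z\le\tau-\mu_i. \tag{10}$$

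Both bounds also hold with $I$ and $J$ exchanged.

For a trade between real slots $i$ and $j$, the quantity $(w_i+w_j-\tau)^+$ is the length of the interval $(\tau-w_j,w_i)$. Cover this interval by its parts above $\tau-\mu_i$, below $\mu_j$, and in between. The first two parts have lengths at most $(w_i+\mu_i-\tau)^+$ and $(w_j+\mu_j-\tau)^+$. If a slot $t$ trades with a dummy, then $\mu_t\ge0$ and $(w_t-\tau)^+\le(w_t+\mu_t-\tau)^+$. Applying these bounds to the best trade gives

$$\mathbb E[(Z-\tau)^+]\le\sum_t\int_{\tau-\mu_t}^\infty S_t(z)\,dz+X, \tag{11}$$

where

$$X=\sum_{i\in I}\ \sum_{j\in\mathcal N(i)\cap J}\ \int_{[\mu_j,\,\tau-\mu_i]}S_i(z)S_j(\tau-z)\,dz$$

and empty intervals contribute zero. By (9) and Lemma 1, the first sum in (11) is at most $4e\sum_t\rho_t$.

By (10) and Lemma 1, each integral in $X$ is at most $4e\rho_i$. Therefore $\mathbb E[(Z-\tau)^+]\le4eT\sum_t\rho_t\le8eT\,\mathrm{MARK}$, and (3) proves part (b).

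For part (a), headroom implies that all slots in $I$ have the same neighbors, which include all of $J$. The same holds with $I$ and $J$ exchanged. All integrals in $X$ are therefore taken over one interval.

Divide each of $I$ and $J$ into at most $k$ classes according to shape. Fix classes $I'\subseteq I$ and $J'\subseteq J$, and put

$$\bar S(z)=\sum_{i\in I'}S_i(z),\qquad\bar D(z)=\sum_{j\in J'}S_j(\tau-z).$$

Let $\Omega$ be the part of the common interval on which both sums are positive. It is an interval because the sums are monotone. Apply Lemma 2 to both sums. This gives a partition of $\Omega$ into intervals $P$ for $\bar S$ and a partition into intervals $Q$ for $\bar D$.

Call the nonempty intersections $P\cap Q$ cells, and order them from left to right. Consecutive cells differ in $P$ or in $Q$. Hence every cell is the rightmost cell of its $P$ or the rightmost cell of its $Q$.

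Let $E=P\cap Q$ be the rightmost cell of $P$. The function $\varphi=\frac14\psi_Q\mathbf 1_E$ is log-concave and is at least $\bar D/16$ on $E$. By (10), it lies below $\Phi_i$ for every $i\in I'$. Lemma 1 gives

$$\int_E\bar S\bar D\le32\sum_{i\in B_P}\int S_i\varphi\le32e\sum_{i\in B_P}\rho_i.$$

The substitution $z\mapsto\tau-z$ gives the corresponding bound, with $\sum_{j\in B_Q}\rho_j$, for the rightmost cell of $Q$. Each interval has one rightmost cell, and each slot lies in at most two index sets. Consequently,

$$\int_\Omega\bar S\bar D\le64e\sum_{t\in I'\cup J'}\rho_t.$$

Each slot occurs in at most $k$ pairs of classes, so $X\le64ek\sum_t\rho_t$. By (11),

$$\mathbb E[(Z-\tau)^+]\le68ek\sum_t\rho_t\le136ek\,\mathrm{MARK}.$$

Since $\frac{16}{3}\cdot136e<2000$, part (a) follows from (3). ∎

The formulation in [1] prescribes the expected aggregate rate instead of a grid price. Theorem 1 holds for every $c$, so it carries over to that formulation.

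**Corollary 1.** *Assume the conditions of Theorem 1(a). Suppose that a full-information rule for $N$ EVs delivers the request $\Delta\in\mathbb R^T$ in expectation and collects individually rational payments with expected total $\Pi$. Let $N'\ge2128\,kN$ and $\epsilon>0$. There is a lottery over finitely many two-part tariffs which, applied to $N'$ selfish EVs, has expected delivery within $\epsilon$ of $\Delta$ and expected total payment at least $\Pi-\epsilon$.*

*Proof:* Written in terms of the payment $p$, the set of tariffs does not depend on $c$. Let $\mathcal T$ be the closed convex hull of the points $(\mathbb E[r],y)$ with $y\le\mathbb E[p]$, taken over all tariffs. Expected payments are bounded above, so $\mathcal T$ is the hypograph of a closed proper concave function. It is therefore the intersection of the half-spaces $\{(x,y):y-c\cdot x\le\mathrm{TAR}(c)\}$. For every $c$,

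$$\frac{\Pi-c\cdot\Delta}{N'}\le\frac N{N'}\,\mathrm{FB}(c)\le\mathrm{TAR}(c).$$

Hence $(\Delta/N',\Pi/N')\in\mathcal T$, which is the claim. ∎

If the EV may depart either above or below its initial level, the conditions of Definition 2 are not needed to compete with the optimal contract.

**Theorem 2.** *If $L_t,U_t\ge1$ for all $t\le T$, then $\mathrm{OPT}\le256\,\mathrm{FEE}+8\,\mathrm{MARK}$.*

*Proof:* Every single slot is now an elementary trade, so $\Pr(\max_tw_t\le\tau)\ge3/4$. This gives $\sum_tS_t(\tau)\le\ln(4/3)<1$. Using the dummy neighbor, it also gives $\Pr(Y_t\le\tau)\ge3/4$. Put $\rho'_t=\sup_{m\ge0}mS_t(\tau+m)$ and $\rho'=\sum_t\rho_t'$. Then $\rho'\le\frac43\sum_t\rho_t\le\frac83\mathrm{MARK}$.

Fix a contract. Let $V(w)\ge0$ be the EV's utility and $x_t=|r_t|$ its chosen rates. Set $h_t=\max\{\tau,\max_{t'\ne t}w_{t'}\}$. At most one slot has $w_t>h_t$, so the profit $\sum_tw_tx_t-V$ is at most

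$$\sum_t\min\{w_t,\tau\}x_t+\sum_t(\min\{w_t,h_t\}-\tau)^++\sum_t\mathbf 1(w_t>h_t)\big[(w_t-h_t)x_t-V\big]. \tag{12}$$

For the first sum, apply (4) to the values $\min\{w_t,\tau\}$. A trade $\chi$ is then worth at most $\min\{v(\chi),2\tau\}$. The sum is thus at most $4G$, and by (6) its mean is at most $256\,\mathrm{FEE}$.

The mean of the second sum is at most

$$\int_0^\infty\Big(\sum_tS_t(\tau+z)\Big)^2dz\le\int_0^\infty\min\{1,\rho'/z\}^2\,dz=2\rho'.$$

For the third sum, condition on all values except $w_t$. The function $V$ is convex in $w_t$. Its right derivative $x(\cdot)$ takes values in $[0,1]$ and satisfies $x(w_t)=x_t$ almost surely. Since $V\ge0$ at $w_t=h_t$, the bracket in (12) is at most $\int_{(h_t,w_t]}(y-h_t)\,dx(y)$. The conditional mean of the $t$-th term is therefore at most $\sup_{y\ge h_t}(y-h_t)S_t(y)\le\rho'_t$.

The expected profit is at most $256\,\mathrm{FEE}+3\rho'$, which completes the proof. ∎

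## V. LIMITS OF UNIT PRICES

We now show that a departure target makes both conditions of Definition 2 essential. The instances in this section have $L_T=0$ and all other margins equal to one, so they have headroom. The bounds allow fees and markups of either sign.

We use two observations. First, an item with $\pi>0$ is selected only if $v(r)\ge\pi$. Second, under a tariff the selected schedule is almost surely a vertex of $K$, because the net values are independent and have no atoms.

### A. Many Shapes

**Theorem 3.** *For every $n\ge2$, there is an instance with $T=2n$ slots, headroom, and log-concave densities on bounded intervals, such that*

$$\mathrm{OPT}\ge\frac n{238}\,\mathrm{TAR}>0.$$

*In particular, the linear dependence on $k$ and on $T$ in Theorem 1 cannot be improved.*

*Proof:* Let the $n$ charging slots precede the $n$ discharging slots, and label each group by $1,\dots,n$. The vertices of $K$ are the idle schedule, the single charges, and the pairs $(i,j)$ of a discharge $i$ and a charge $j$. We will make all $n^2$ pairs about equally profitable, each at its own price scale.

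*Construction.* Put $\Lambda=5n^3$ and $\lambda_{ij}=\Lambda^{j-ni}$. These are distinct integer powers of $\Lambda$. Let $\psi^\pm(y)=y\pm|y|/2$. For $\delta>0$, define

$$z_{ij}=i+\delta j,\qquad h_{ij}=\frac13\sum_{l<i}\lambda_{l1}+2\delta\sum_{l<j}\lambda_{il}.$$

We claim that for small $\delta$,

$$h_{ij}>h_{ij'}+\lambda_{ij'}\psi^+(z_{ij}-z_{ij'}),\qquad j'\ne j, \tag{13}$$

$$h_{ij}<h_{i'j}+\lambda_{i'j}\psi^-(z_{ij}-z_{i'j}),\qquad i'\ne i. \tag{14}$$

For (13), the slope of the chord from $(z_{ij'},h_{ij'})$ to $(z_{ij},h_{ij})$ is at least $2\lambda_{ij'}$ if $j>j'$, and at most $2\lambda_{ij'}/\Lambda$ if $j<j'$. The slopes of $\psi^+$ on these two sides are $3/2$ and $1/2$.

For (14), first set $\delta=0$. The chord slope is at most $\lambda_{i'j}/3$ if $i>i'$, and at least $\Lambda\lambda_{i'j}/3$ if $i<i'$. The slopes of $\psi^-$ on these two sides are $1/2$ and $3/2$. The strict inequalities persist for small $\delta>0$, which we now fix.

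For $R,\eta>0$, define

$$f_i(z)=\eta\exp\Big(-\max_j\big[Rh_{ij}+\lambda_{ij}\psi^+(z-Rz_{ij})\big]\Big),$$

$$g_j(z)=\eta\exp\Big(\min_i\big[Rh_{ij}+3\ln\lambda_{ij}+\lambda_{ij}\psi^-(z-Rz_{ij})\big]\Big).$$

These functions are log-concave, $f_i$ is decreasing, and $g_j$ is increasing.

The gaps in (13) and (14) are multiplied by $R$. For large $R$, therefore, the $(i,j)$ term attains both the maximum in $f_i$ and the minimum in $g_j$ throughout the window $|z-Rz_{ij}|\le2/\lambda_{ij}$. Fix such an $R$, large enough that all windows also lie in an interval $[z_-,z_+]\subset(0,\infty)$. Choose $\eta$ so that each $f_i$ and $g_j$ has integral at most $1/(4n)$ over this interval.

Restrict each $f_i$ to the interval with right endpoint $z_+$ on which its integral is one. Restrict each $g_j$ to the interval with left endpoint $z_-$ on which its integral is one. Monotonicity ensures that these intervals exist, and they contain $[z_-,z_+]$.

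Let the net value $a_i$ of discharging slot $i$ have density $f_i$. Let the net value $b_j$ of charging slot $j$ be such that $-b_j$ has density $g_j$. In particular, $b_j<0$.

*A profitable contract.* Offer each pair $(i,j)$ with $\pi=1/\lambda_{ij}$. Write $\lambda=\lambda_{ij}$, and consider the event

$$a_i-Rz_{ij}\in[1/\lambda,2/\lambda],\qquad-b_j-Rz_{ij}\in[-1/\lambda,0].$$

Its probability is

$$\eta^2\lambda\int_1^2e^{-3y/2}dy\int_0^1e^{-3y/2}dy\ge\frac{\eta^2\lambda}{17}.$$

Independently, with probability at least $1/2$, every other $a_{i'}$ is below $z_-$ and every other $-b_{j'}$ is above $z_+$. All other pairs then have negative value, and the EV selects $(i,j)$. Summing over the pairs gives $\mathrm{OPT}\ge n^2\eta^2/34$.

*The bound for tariffs.* Using only the $(i,j)$ terms in the definitions of the densities,

$$f_i(z+y)g_j(z)\le\eta^2\lambda^3\exp\big(-\lambda y-\lambda|z-Rz_{ij}|/2\big).$$

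Integrating over $z$ and over $y\ge\pi$ gives

$$\Pr(a_i+b_j\ge\pi)\le4\eta^2\lambda e^{-\lambda\pi}. \tag{15}$$

A tariff assigns to the pair $(i,j)$ a profit of the form $\pi_{ij}=m_0+m_i+m'_j$. Only pairs can have positive value. By (15), the tariff earns at most $4\eta^2\sum_{i,j}y_{ij}e^{-y_{ij}}$, where $y_{ij}=\lambda_{ij}\pi_{ij}^+$.

Call a pair *matched* if $1/n\le y_{ij}\le n$. A matched pair has $y_{ij}e^{-y_{ij}}\le1/e$, and any other pair has $y_{ij}e^{-y_{ij}}\le1/n$.

The matched pairs form a forest in the bipartite graph on the slots. Indeed, the two alternating halves of a cycle would have equal sums of $\pi_{ij}$. Let $\lambda$ be the smallest $\lambda_{ij}$ on the cycle. The half containing that edge has sum at least $1/(n\lambda)$. The other half has sum at most $n^2/(\Lambda\lambda)$, which is smaller.

There are thus fewer than $2n$ matched pairs, and

$$\mathrm{TAR}\le4\eta^2(2n/e+n)\le7n\eta^2.$$

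Comparing this with the bound on $\mathrm{OPT}$ proves the theorem. ∎

### B. Regular Distributions

**Definition 3** (Strong Regularity [23]). *For $\alpha\in[0,1]$, a distribution $F$ with density $f$ is $\alpha$-strongly regular in both directions if*

$$\theta-\frac{1-F(\theta)}{f(\theta)}-\alpha\theta\qquad\text{and}\qquad\theta+\frac{F(\theta)}{f(\theta)}-\alpha\theta$$

*are nondecreasing on its support.*

The case $\alpha=0$ is the regularity assumed in [1], imposed for both charging and discharging. The case $\alpha=1$ is MHR.

**Theorem 4.** *Let $\alpha\in(0,1)$, $\ell\ge1$ and $\epsilon>0$. There is a two-slot instance with $\mathrm{OPT}>0$ and the following properties.*

1. *The only constraint linking the slots is $r_1+r_2\ge0$.*
2. *The WTP parameters are i.i.d. on a bounded interval and are $\alpha$-strongly regular in both directions.*
3. *Every two-part tariff, and every contract with at most $\ell$ items, earns at most $\epsilon\,\mathrm{OPT}$.*

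*Proof:* Put $\gamma=(1-\alpha)/2$ and $x_0=\max\{8,2/\gamma\}$. Let $x_1>2x_0$ and $\bar\theta=x_1^2-x_0^2$. Define

$$f(\theta)=\begin{cases}\kappa_-(x_0^2-\theta)^{-2}\exp\big(-\sqrt{x_0^2-\theta}\big),&-\bar\theta\le\theta\le0,\\[2pt]\kappa_+\exp\big(\sqrt{x_1^2-\theta}\big),&0\le\theta\le\bar\theta,\end{cases}$$

where $\kappa_\pm>0$ make $f$ a probability density that is continuous at zero.

*Regularity.* The density is increasing on the left branch and log-concave on the right branch. Hence $f/(1-F)$ is nondecreasing, which gives the first condition in Definition 3.

For the second condition, work first on the left branch. Put $z=x_0^2-\theta$ and $H(z)=\sqrt z+2\ln z$. Then

$$H''+\gamma(H')^2\ge\frac1{4z}\Big(\gamma-\frac1{\sqrt z}-\frac8z\Big)\ge0,$$

so $f^{-\gamma}$ is convex on this branch. With $\beta=f'(\theta)/f(\theta)>0$, the tangent inequality gives $f(\theta-y)\le f(\theta)(1+\gamma\beta y)^{-1/\gamma}$ for $y\ge0$. Integrating over $y$ yields $Ff'/f^2\le1/(1-\gamma)$. This also holds on the right branch, where $f'<0$. Thus the continuous function $\theta+F/f$ has derivative

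$$2-\frac{Ff'}{f^2}\ge2-\frac1{1-\gamma}=\frac{2\alpha}{1+\alpha}\ge\alpha$$

at all interior points other than zero.

*The instance.* Let slot 1 be a charging slot with $c_1=x_1^2$, and let slot 2 be a discharging slot with $c_2=C+x_0^2$. Then

$$w_1=\theta_1-x_1^2\le-x_0^2,\qquad w_2=x_0^2-\theta_2\le x_1^2.$$

Since $w_1<0$ and $r_1\ge|r_2|$, every feasible schedule satisfies

$$v(r)\le(w_1+w_2)^+. \tag{16}$$

The event $w_1+w_2>0$ forces $\theta_1>0>\theta_2$. On this event, write $w_2=x^2$ and $w_1=-(x-\xi)^2$, where $x_0\le x-\xi<x\le x_1$. With $\kappa=4\kappa_-\kappa_+$, the pair $(x,\xi)$ has density

$$\kappa\,e^{-\xi}\,\frac{x-\xi}{x^3}, \tag{17}$$

and $w_1+w_2=\xi(2x-\xi)$.

*Small menus.* For $\pi>0$, (17) gives

$$\Pr(w_1+w_2\ge\pi)\le\int_0^\infty e^{-\xi}\int_{\pi/(2\xi)}^\infty\frac\kappa{x^2}\,dx\,d\xi=\frac{2\kappa}\pi.$$

By (16), any one item contributes at most $2\kappa$ to the expected profit. A contract with $\ell$ items therefore earns at most $2\kappa\ell$. Since $K$ has three vertices, a tariff earns at most $6\kappa$.

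*A large menu.* For each $q\in[x_0,x_1]$, offer

$$r=\big(1,\,-(1-1/q)\big),\qquad\pi=q. \tag{18}$$

An EV with coordinates $(x,\xi)$ obtains utility $\xi(2x-\xi)-x^2/q-q$. Its unique best choice is $q=x$, with utility $\xi(2x-\xi)-2x$. This is positive when $\xi\ge2$, because $\xi<x$.

If $2x_0\le x\le x_1$ and $2\le\xi\le8$, then $x-\xi\ge x/2\ge x_0$. No item has negative profit, so

$$\mathrm{OPT}\ge\int_{2x_0}^{x_1}\int_2^8x\cdot\frac{\kappa e^{-\xi}}{2x^2}\,d\xi\,dx\ge\frac\kappa{16}\ln\frac{x_1}{2x_0}.$$

Choosing $x_1$ with $\ln(x_1/(2x_0))\ge32\max\{\ell,3\}/\epsilon$ completes the proof. ∎

The example shows why independence does not protect simple contracts here. Among the EVs for which a round trip is profitable, the two values are strongly dependent. An EV whose gain is of order $x$ values the discharge at $x^2$. Withholding a small part of the discharge, as in (18), makes the EV reveal $x$, and the aggregator can then charge it a constant fraction of its gain.

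## VI. CONCLUSIONS

We have studied whether the unit prices of [1] remain a good contract when a battery links the time slots. For independent MHR preferences with at most $k$ shapes and a battery with headroom, the worst-case ratio between the optimal contract and the best two-part tariff is $\Theta(k)$. For i.i.d. preferences this is a constant. Under a departure target, the ratio becomes unbounded if MHR is weakened to $\alpha$-strong regularity for any $\alpha<1$. With positive margins in both directions at all times, it is constant for all independent continuous preferences with finite means.

Two questions remain open. For MHR instances without headroom we have proved only the bound $O(T)$, and we do not know whether $O(k)$ holds. We also do not know whether the fee can be removed from Theorem 1(a).

## APPENDIX A: PROOF OF LEMMA 2

Write $g_l(z)=g_0(z-y_l)$, with the indices ordered so that $y_1\le\dots\le y_n$. For $l<l'$ and $z<z'$, log-concavity gives

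$$g_l(z)\,g_{l'}(z')\ge g_l(z')\,g_{l'}(z). \tag{19}$$

Indeed, the two arguments of $g_0$ on the left lie between the two on the right and have the same sum. Summing (19) over $l\le i<l'$ shows that $\sum_{l\le i}g_l/g$ is nonincreasing on $\Omega$ for every $i$. Hence the two quartiles

$$\underline i(z)=\min\Big\{i:\sum_{l\le i}g_l(z)\ge\frac{g(z)}4\Big\},\qquad\overline i(z)=\max\Big\{i:\sum_{l\ge i}g_l(z)\ge\frac{g(z)}4\Big\}$$

are nondecreasing in $z$. The indices below $\underline i(z)$ carry less than a quarter of $g(z)$, as do those above $\overline i(z)$. Thus $\underline i(z)\le\overline i(z)$, and the indices from $\underline i(z)$ to $\overline i(z)$ carry at least half of $g(z)$.

Set $\Omega_1=\Omega$. While $\Omega_h$ is nonempty, define

$$i_h=\min_{z\in\Omega_h}\overline i(z),\qquad P_h=\{z\in\Omega_h:\underline i(z)\le i_h\},\qquad\Omega_{h+1}=\Omega_h\setminus P_h.$$

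Each $P_h$ is a nonempty initial interval of $\Omega_h$. The indices $i_h$ increase strictly, so the process ends after $h^*\le n$ steps.

Put $i_0=0$, $i_{h^*+1}=n$ and $B_{P_h}=\{l:i_{h-1}<l\le i_{h+1}\}$. Each index lies in at most two of these sets, which is the first property. For $z\in P_h$, the construction and the monotonicity of $\overline i$ give

$$i_{h-1}<\underline i(z)\le i_h\le\overline i(z)\le i_{h+1}. \tag{20}$$

This proves the second property.

For the third, let $i=i_h$ and $z,z'\in P_h$. If $z<z'$, then (19) and (20) give

$$g_i(z)\,g(z')\ge g_i(z)\sum_{l\ge i}g_l(z')\ge g_i(z')\sum_{l\ge i}g_l(z)\ge\tfrac14\,g_i(z')\,g(z).$$

If $z'<z$, summing over $l\le i$ gives the same inequality between the outer terms.

Both $g_{\underline i(z)}(z)$ and $g_{\overline i(z)}(z)$ are positive. Since $g_0$ is positive on an interval, $g_i(z)>0$ as well. Thus $g_i/g$ is positive on $P_h$ and varies there by a factor of at most four. The function

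$$\psi_{P_h}=\frac{g_i}{\sup_{P_h}(g_i/g)}$$

is log-concave and lies between $g/4$ and $g$ on $P_h$. ∎

## REFERENCES

[1] Y. Gao, Y. Chen, C.-Y. Wang, and K. J. R. Liu, "A contract-based approach for ancillary services in V2G networks: Optimality and learning," in *Proc. IEEE INFOCOM*, 2013.

[2] R. Myerson, "Optimal auction design," *Math. Oper. Res.*, vol. 6, 1981.

[3] M. Hematiboroujeni, P. Le Bodic, A. N. Toosi, and M. Wagner, "Dynamic menu-based pricing for electric vehicle charging with vehicle-to-grid integration," arXiv:2603.20226, 2026.

[4] S. Chawla, J. Hartline, and R. Kleinberg, "Algorithmic pricing via virtual valuations," in *Proc. ACM EC*, 2007.

[5] S. Chawla, D. Malec, and B. Sivan, "The power of randomness in Bayesian optimal mechanism design," *Games Econ. Behav.*, vol. 91, 2015.

[6] S. Hart and N. Nisan, "Approximate revenue maximization with multiple items," *J. Econ. Theory*, vol. 172, 2017.

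[7] X. Li and A. C.-C. Yao, "On revenue maximization for selling multiple independently distributed items," *Proc. Natl. Acad. Sci.*, vol. 110, 2013.

[8] M. Babaioff, N. Immorlica, B. Lucier, and S. M. Weinberg, "A simple and approximately optimal mechanism for an additive buyer," *J. ACM*, vol. 67, 2020.

[9] A. Rubinstein and S. M. Weinberg, "Simple mechanisms for a subadditive buyer and applications to revenue monotonicity," in *Proc. ACM EC*, 2015.

[10] S. Chawla and J. B. Miller, "Mechanism design for subadditive agents via an ex ante relaxation," in *Proc. ACM EC*, 2016.

[11] Y. Cai, N. Devanur, and S. M. Weinberg, "A duality based unified approach to Bayesian mechanism design," in *Proc. ACM STOC*, 2016.

[12] Y. Cai and M. Zhao, "Simple mechanisms for profit maximization in multi-item auctions," in *Proc. ACM EC*, 2019.

[13] A. Eden, M. Feldman, O. Friedler, I. Talgam-Cohen, and S. M. Weinberg, "A simple and approximately optimal mechanism for a buyer with complements," *Oper. Res.*, vol. 69, 2021.

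[14] Y. Deng, J. Mao, B. Sivan, and K. Wang, "Approximately efficient bilateral trade," in *Proc. ACM STOC*, 2022.

[15] P. Dhangwatnotai, T. Roughgarden, and Q. Yan, "Revenue maximization with a single sample," *Games Econ. Behav.*, vol. 91, 2015.

[16] P. Briest, S. Chawla, R. Kleinberg, and S. M. Weinberg, "Pricing lotteries," *J. Econ. Theory*, vol. 156, 2015.

[17] S. Hart and N. Nisan, "Selling multiple correlated goods: Revenue maximization and menu-size complexity," *J. Econ. Theory*, vol. 183, 2019.

[18] M. Babaioff, Y. Gonczarowski, and N. Nisan, "The menu-size complexity of revenue approximation," in *Proc. ACM STOC*, 2017.

[19] P. Lahr, A. Niemeyer, and M. Pycia, "Complex menus in discriminatory pricing," arXiv:2611.07128, 2026.

[20] R. Deneckere and R. P. McAfee, "Damaged goods," *J. Econ. Manag. Strategy*, vol. 5, 1996.

[21] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities: A Nonasymptotic Theory of Independence*, Oxford Univ. Press, 2013.

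[22] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, 1973.

[23] R. Cole and T. Roughgarden, "The sample complexity of revenue maximization," in *Proc. ACM STOC*, 2014.
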